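# Almost every entangled qubit–qudit state is irreversible under non-entangling operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lami and Regula found a state that costs more entanglement to prepare than can be distilled from it, even when all non-entangling operations are allowed. They asked which states behave in this way. We show that when one party holds a qubit and the other any finite-dimensional system, an entangled state can be reversible only if a perfect singlet can be filtered locally out of a single copy. Hence every mixed entangled state of two qubits is irreversible under non-entangling operations. So is every entangled qubit–qudit state that has full rank or a positive partial transpose (PPT). The method also covers the mixed entangled isotropic states of every dimension. It combines complex interpolation with a recent multiplicativity theorem for conjugate pairs of tensors. In contrast, we exhibit full-rank two-qutrit Werner states that are exactly reversible under PPT-preserving operations.

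---

Pure entangled states obey a second law: one number, the entropy of entanglement, fixes all their asymptotic conversion rates [2]. This extends to mixed states if the operations may create a small amount of entanglement, as measured by the generalised robustness [3, 4]. Lami and Regula [1] proved that it does not extend if they may create none.

One counterexample refutes a law, but it does not tell us how often the law fails. Non-entangling operations are very powerful, and they might still restore reversibility for the noisy states met in practice. The example of Ref. [1] and those studied later [5, 6] are special states of deficient rank. The bounds of Refs. [1, 5] on the non-entangling cost depend only on the support of the state, and vanish at full rank. Ref. [1] accordingly asks for a characterisation of the irreversible states.

More is known for local operations and classical communication (LOCC). There, all mixed entangled two-qubit states are irreversible [7], the reversible qubit–qudit states have been classified [8], and entangled states of full rank are irreversible in every dimension [9]. These results do not decide the question of Ref. [1], because a larger class of operations can both lower the cost and raise the yield.

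We answer that question completely for two qubits, and for all qubit–qudit states outside an explicit set of measure zero. We never evaluate the cost. Instead, we show that its equality with the yield would force a bounded analytic function to violate the maximum principle.

## Rates of entanglement manipulation

All spaces are finite-dimensional. Logarithms are natural, so a maximally entangled state $\Phi_M$ of Schmidt rank $M$ counts as $\log M$ units.

As in Ref. [1], a positive trace-preserving map is *non-entangling* if it sends separable states to separable states. The distillable entanglement $E_d(\rho)$ and the entanglement cost $E_c(\rho)$ are the optimal rates at which such maps turn $\rho^{\otimes n}$ into maximally entangled states and back, with vanishing error. One has $E_d\le E_c$, and $\rho$ is *reversible* if equality holds.

We write $F(\omega,\mu)=\|\sqrt\omega\sqrt\mu\|_1^2$ for the fidelity. The standard robustness $R^s(\omega)$ is the least trace of a separable operator $S$ such that $\omega+S$ is separable, and we set
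$$\|\omega\|_{\mathcal S}=1+2R^s(\omega).$$
Any state obtained from $\Phi_M$ by a non-entangling map satisfies $\|\omega\|_{\mathcal S}\le 2M-1$ [1].

## Irreversibility is the rule

Let $\rho$ be a state on $\mathbb C^2\otimes\mathbb C^d$. We say that *a singlet can be filtered from* $\rho$ if, for some linear map $L:\mathbb C^2\to\mathbb C^d$, the operator $(1\otimes L)^\dagger\rho\,(1\otimes L)$ is a non-zero multiple of the two-qubit singlet.

**Theorem 1.** *Let $\rho$ be an entangled state that is either*

*(a) a state on $\mathbb C^2\otimes\mathbb C^d$ from which no singlet can be filtered, or*

*(b) a mixed isotropic state on $\mathbb C^d\otimes\mathbb C^d$.*

*Then $E_c(\rho)>E_d(\rho)$. More precisely, there is $\delta>0$ such that, for all large $n$ and all states $\omega_n$,*
$$\|\omega_n\|_{\mathcal S}\le e^{n(E_d(\rho)+\delta)}\quad\Longrightarrow\quad F(\omega_n,\rho^{\otimes n})\le e^{-\delta n}.\tag{1}$$

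**Corollary 2.** *Under non-entangling operations:*

*(i) A two-qubit state is reversible if and only if it is separable or pure.*

*(ii) An entangled state on $\mathbb C^2\otimes\mathbb C^d$ is irreversible if it is PPT or has rank at least $2d-2$. In particular, the reversible entangled states have measure zero.*

*(iii) The rank bound in (ii) is optimal.*

The rank threshold is the one found for LOCC in Ref. [8]. For two qubits, passing from LOCC to all non-entangling maps makes no additional state reversible.

By (1), the gap survives any dilution error bounded away from one. It also survives maps that generate a standard robustness $e^{o(n)}$ from separable inputs. Such maps multiply $\|\omega_n\|_{\mathcal S}$ by at most $e^{o(n)}$ and leave $E_d$ unchanged [1, Supplementary Note IV]. Strong converses for dilution were obtained earlier in Refs. [5, 11]. What is new in (1) is that the threshold lies strictly above $E_d$.

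## Does noise always cause irreversibility?

Ref. [1] treats non-entangling maps alongside PPT-preserving maps, which send PPT states to PPT states. Its counterexample is irreversible under both. For the second class, however, full rank does not force irreversibility. Let $\alpha$ and $\varsigma$ be the normalised projectors onto the antisymmetric and symmetric subspaces of two qutrits.

**Theorem 3.** *For $0<q\le 2/27$, the full-rank Werner state $(1-q)\alpha+q\varsigma$ is reversible under PPT-preserving operations. Its cost and its distillable entanglement under this class both equal $\log\frac53-q\log5>0$.*

The endpoint $q=0$ is the reversible state of Audenaert, Plenio and Eisert [12]. The value is the known regularised PPT relative entropy of these states [13]. Our contribution is a dilution protocol that attains it.

## Discussion

For two qubits, the second law under non-entangling operations holds for pure and separable states and for no others. Irreversibility therefore needs no special construction: it appears as soon as an entangled pair of qubits is mixed.

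Three questions remain open. We do not classify the qubit–qudit states from which a singlet can be filtered. Our argument gives no explicit value of $\delta$. Finally, we do not know whether every full-rank entangled state is irreversible when both local dimensions exceed two. By Theorem 3, a proof would have to use a property of separable states that PPT states lack.

## Methods

### The main idea

The following special case is a guide to the proof. Suppose that $\rho$ has full rank and commutes with its closest separable state $\sigma$ in relative entropy, and put $Y=\rho\sigma^{-1}$. Call an operator $X$ a *stable test* if $|\mathrm{Tr}\,X^{\otimes n}\sigma_n|\le1$ for all $n$ and all separable states $\sigma_n$.

We show that reversibility forces the non-Hermitian operators $\sigma Y^{-is/2}$, $s\in\mathbb R$, to have expectation of modulus at most one on a convex family of stable tests. When one party holds a qubit, this family contains $Y+\zeta(1-Y)$ for all small *complex* $\zeta$. With $p=\mathrm{Tr}\,\rho Y^{-is/2}$ and $k=\mathrm{Tr}\,\sigma Y^{-is/2}$, we obtain
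$$|k-p|\le C(1-|p|).$$
The right side is $O(s^2)$. The left side is $\frac{|s|}2\big(D(\rho\|\sigma)+D(\sigma\|\rho)\big)+O(s^2)$. Hence $\rho=\sigma$.

### Plan of the proof

Supplementary Note I collects the tools. Note II constructs a substitute for the curve $\rho^{1/2}Y^{-z/2}$ for an arbitrary state. Note III turns the argument above into a criterion valid in all dimensions, and Note IV verifies its hypothesis for a qubit. Note V proves the main results.

Interpolation norms have recently been used to bound PPT distillation [14]. Our use of extremal pairs of analytic functions follows the spirit of Lempert's extremal discs [16]. The one recent result that the proof depends on is Theorem S1, taken from Ref. [10].

## References

1. L. Lami and B. Regula, *No second law of entanglement manipulation after all*, Nat. Phys. **19**, 184 (2023); arXiv:2111.02438.
2. C. H. Bennett, H. J. Bernstein, S. Popescu and B. Schumacher, Phys. Rev. A **53**, 2046 (1996).
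3. F. G. S. L. Brandão and M. B. Plenio, Commun. Math. Phys. **295**, 829 (2010).
4. M. Hayashi and H. Yamasaki, Nat. Phys. **21**, 1988 (2025); L. Lami, IEEE Trans. Inf. Theory **71**, 4454 (2025).
5. T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß and N. Wyderka, *Very strong irreversibility of quantum entanglement*, arXiv:2607.27195.
6. S. Sen and L. Lami, *Entanglement of flower states*, arXiv:2608.02587.
7. D.-D. Dong, X.-K. Song, L. Ye, G. Adesso and D. Wang, *Entanglement cost of an arbitrary state of two qubits*, arXiv:2611.40180.
8. *Reversible entanglement of qubit–qudit states*, arXiv:2612.38247.
9. *Characterizing entanglement reversibility in arbitrary finite dimensions*, arXiv:2612.37059.
10. N. Guo, P. Yao and H. Zhou, *Exact multiplicativity under conjugate pairing: QMA(k) parallel repetition, channel norms, and entanglement*, arXiv:2612.47141.
11. M. Parentin and R. Ganardi, *All about entanglement cost*, arXiv:2612.27193.
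12. K. Audenaert, M. B. Plenio and J. Eisert, Phys. Rev. Lett. **90**, 027901 (2003).
13. K. Audenaert, J. Eisert, E. Jané, M. B. Plenio, S. Virmani and B. De Moor, Phys. Rev. Lett. **87**, 217902 (2001).
14. L. Lami, *On PPT entanglement distillation*, arXiv:2610.12454.
15. J. Bergh and J. Löfström, *Interpolation Spaces* (Springer, 1976).
16. L. Lempert, Bull. Soc. Math. France **109**, 427 (1981).
17. J. B. Garnett, *Bounded Analytic Functions* (Springer, 2007).
18. L. Gurvits and H. Barnum, Phys. Rev. A **66**, 062311 (2002).

---

# Supplementary Information

## I. General definitions

### The paired norm

Let $\mathcal H=\mathcal H_A\otimes\mathcal H_B$. For $Y\ge0$, let $h(Y)$ be the maximum of $\mathrm{Tr}\,Y\sigma$ over separable states $\sigma$. For any operator $X$, define
$$\|X\|_\varepsilon=\max_{v,w}|\langle v|X|w\rangle|,\qquad \|X\|_\beta=\|X\otimes\bar X\|_\varepsilon^{1/2},$$
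where $v,w$ range over unit product vectors and copies are grouped by party. Then $\|X\|_\varepsilon\le\|X\|_\beta\le\|X\|_\infty$. Moreover, $\|\cdot\|_\beta$ is invariant under the adjoint and under the partial transpose $\Gamma$.

Let $\mathcal D$ be the set of operators $D=D_A\otimes D_B$ with $D_A,D_B\ge0$ and $\|D_A\|_2=\|D_B\|_2=1$. Unit product vectors on two copies are vectorisations of product operators $N,N'$ of unit Hilbert–Schmidt norm. The corresponding matrix element of $X\otimes\bar X$ is $\mathrm{Tr}[N^\dagger XN'X^\dagger]$. Polar decomposition and Cauchy–Schwarz then give
$$\|X\|_\beta^2=\max_{D,D'\in\mathcal D}\mathrm{Tr}[DXD'X^\dagger]=\max_{D,D'\in\mathcal D}\|D^{1/2}XD'^{1/2}\|_2^2.\tag{S1}$$
In particular, $\|\cdot\|_\beta$ is a norm. We write $\|\cdot\|_*$ for its dual under the pairing $\mathrm{Tr}\,X\tau$.

**Theorem S1** (Guo, Yao and Zhou [10, Theorem 1], who also report an independent proof by Nilsson). *Let $M\ge0$ act on $k\geq2$ finite-dimensional parties, and let $h_k$ denote the maximal expectation over fully separable states. Then $h_k(M^{\otimes n})^2\le h_k(M\otimes\bar M)^n$ for all $n$.*

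Apply this with $k=4$ to the rank-one operator built from the vectorisation of $X$. It gives $\|X^{\otimes n}\|_\varepsilon\le\|X\|_\beta^n$. Therefore every state $\omega$ on $n$ copies satisfies
$$|\mathrm{Tr}\,\omega X^{\otimes n}|\le\|\omega\|_{\mathcal S}\,\|X\|_\beta^n.\tag{S2}$$

We call $Y\ge0$ **flat** if there is $\zeta_0>0$ such that $\|Y+\zeta(1-Y)\|_\beta\le1$ for all complex $\zeta$ with $|\zeta|\le\zeta_0$.

### Interpolation

Let $\mathbb S=\{0<\mathrm{Re}\,z<1\}$. We use standard facts about bounded analytic functions $f$ on $\mathbb S$ [17]. They have boundary values almost everywhere, and these are non-zero almost everywhere unless $f\equiv0$. The function $\log|f|$ lies below the Poisson integral of its boundary values. We abbreviate $f_t=f(1+it)$.

Given two norms $\|\cdot\|_{(0)},\|\cdot\|_{(1)}$ on a finite-dimensional space, call a bounded analytic $f$ *admissible* if $\|f(j+it)\|_{(j)}\le1$ for $j=0,1$ and almost all $t$. The admissible functions form a compact set under locally uniform convergence, by Montel's theorem and weak-$*$ convergence of boundary values. Their values at $\theta\in(0,1)$ form the unit ball of the complex interpolation norm $\|\cdot\|_\theta$.

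By Calderón's duality theorem [15, Corollary 4.5.2], the dual of this norm is the interpolation of the dual norms. Thus for $x\neq0$ there are an admissible $f$, and a function $g$ admissible for the dual norms, such that
$$f(\theta)=x/\|x\|_\theta,\qquad\langle g(z),f(z)\rangle=1\quad(z\in\mathbb S).\tag{S3}$$
Duality gives the second identity at $z=\theta$, and the maximum principle extends it to $\mathbb S$.

## II. Extremal curves

**Definition S2.** Let $\rho$ have rank $r$. Let $V$ be a bounded analytic function on $\{|\mathrm{Re}\,z|<1\}$, with values in the operators $\mathbb C^r\to\mathcal H$, such that $V(0)V(0)^\dagger=\rho$. Put
$$Q=V(0)^\dagger V(0),\quad G(z)=V(-\bar z)^\dagger,\quad J(z)=Q^{-1/2}G(z),\quad Y_t=J_t^\dagger J_t.$$
We call $V$ an *extremal curve of rate $E$* for $\rho$ if:

- **(C1)** $G(z)V(z)=Q$ and $\mathrm{Tr}\,G(z)V'(z)=-E/2$ for all $z$.
- **(C2)** For almost all $t$, $h(Y_t)\le1$, and $V_tV_t^\dagger\le\sigma_t$ for some separable state $\sigma_t$.

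For real $a$, (C1) gives $V(ia)^\dagger V(ia)=Q$. Hence $J(ia)$ is a co-isometry and
$$\rho_a=V(ia)V(ia)^\dagger$$
is a state. The translate $V(\cdot+ia)$ is an extremal curve of rate $E$ for $\rho_a$. By the maximum principle, $\|V\|_2\le1$ on $\mathbb S$.

**Lemma S3.** *Every entangled state $\rho$ has an extremal curve whose rate satisfies $E\ge E_d(\rho)$ and $E>0$.*

*Proof.* Write $\rho=UU^\dagger$ with $U:\mathbb C^r\to\mathcal H$. On such operators, interpolate between
$$\|V\|_{(0)}=\|V\|_2,\qquad\|V\|_{(1)}=\min\{\lambda\geq0: VV^\dagger\le\lambda^2\sigma\text{ for a separable state }\sigma\}.$$
The second unit ball is convex, and consists of the operators $\sigma^{1/2}C$ with $C$ a contraction. The dual norms under $\mathrm{Tr}\,GV$ are therefore $\|G\|_2$ and $\max_\sigma\|G\sigma^{1/2}\|_1$. We have $1\le\|U\|_\theta\le(\dim\mathcal H)^{\theta/2}$. Set
$$E=\liminf_{\theta\downarrow0}\frac2\theta\log\|U\|_\theta,$$
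and let $V^\theta,G^\theta$ be the pair (S3) for $U$.

*The bound on $E_d$.* A non-entangling map $\Lambda$ that distils $\Phi_M$ gives a test $T=\Lambda^\dagger(\Phi_M)$ with $0\le T\le1$ and $h(T)\le1/M$. The three-lines theorem applied to $T^{1/2}V^\theta(z)^{\otimes n}$ gives
$$\mathrm{Tr}\,T\rho^{\otimes n}\le\|U\|_\theta^{2n}M^{-\theta}.$$
Hence $E_d(\rho)\le E$.

*The limit curve.* The matrix $G^\theta V^\theta$ has trace one. Its trace norm is at most one on both boundary lines, and hence on $\mathbb S$. It is therefore positive semidefinite. Being analytic and Hermitian, it is constant.

On the left boundary, equality in Cauchy–Schwarz gives $G^\theta(it)=V^\theta(it)^\dagger$ almost everywhere. By Morera's theorem, the formula $V^\theta(z)=G^\theta(-\bar z)^\dagger$ continues $V^\theta$ analytically to $|\mathrm{Re}\,z|<1$, with $\|V^\theta\|_2\le\sqrt{\dim\mathcal H}$.

Choose $\theta\to0$ along a sequence that attains $E$ and along which $V^\theta\to V$ locally uniformly. Then $V(0)=\lim V^\theta(\theta)=U$. The functions $V$ and $G$ are admissible on $\mathbb S$, and $GV$ is the constant $Q$.

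*Condition (C1).* We have $\|V^\theta(0)\|_2=1$ and $\|V^\theta(\theta)\|_2=1/\|U\|_\theta$. The mean value theorem gives $\mathrm{Re}\,\mathrm{Tr}\,U^\dagger V'(0)=-E/2$.

For $z\in\mathbb S$ and real $s$, admissibility gives $|\mathrm{Tr}\,G(z)V(z+is)|\le1$, and the trace equals one at $s=0$. Differentiating in $s$ shows that $\mathrm{Tr}\,GV'$ is real on $\mathbb S$. It is thus constant, and equal to $-E/2$.

*Condition (C2).* Admissibility gives $V_tV_t^\dagger\le\sigma_t$, so $G_t\sigma_tG_t^\dagger\ge Q^2$. Let $\sigma$ be separable, and evaluate the dual norm of $G_t$ on $(1-\lambda)\sigma_t+\lambda\sigma$. This gives
$$\mathrm{Tr}\sqrt{(1-\lambda)Q^2+\lambda\,G_t\sigma G_t^\dagger}\le1\qquad(0\le\lambda\le1),$$
with equality at $\lambda=0$. Differentiating there yields $\mathrm{Tr}[Q^{-1}G_t\sigma G_t^\dagger]\le1$. Thus $h(Y_t)\le1$.

*Positivity of $E$.* The harmonic function $1-\mathrm{Re}\,\mathrm{Tr}\,U^\dagger V(z)$ is non-negative on $\mathbb S$. It vanishes at $0$, with normal derivative $E/2$. If $E=0$, Hopf's lemma makes it vanish identically. Then $V\equiv U$, and (C2) says that $\rho$ is separable. ∎

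## III. A criterion for irreversibility

**Proposition S4.** *Let $\rho$, in any finite dimension, have an extremal curve of rate $E>0$ such that $Y_t$ is flat for almost all $t$. Then (1) holds with $E$ in place of $E_d(\rho)$.*

Suppose not. Then, along an infinite set of integers $n$, there are states $\omega_n$ with
$$\|\omega_n\|_{\mathcal S}\le e^{nE+o(n)},\qquad F(\omega_n,\rho^{\otimes n})\ge e^{-o(n)}.\tag{S4}$$
We assume (S4) and the hypotheses of the proposition throughout this Note. In particular, $\|Y_t\|_\beta\le1$ for almost all $t$.

The first step shows that $\omega_n$ has non-negligible fidelity along the whole orbit of $\rho$.

**Lemma S5.** *For each $a\in\mathbb R$ there are states $\mu_n\to\rho_a$ with $F(\omega_n,\mu_n^{\otimes n})\ge e^{-o(n)}$ along a subsequence.*

*Proof.* Choose contractions $C_n$ so that
$$f_n(z)=\mathrm{Tr}\big[G(z)^{\otimes n}\omega_n^{1/2}C_n\big]$$
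satisfies $f_n(0)=F(\omega_n,\rho^{\otimes n})^{1/2}$. The functions
$$u_n(z)=\tfrac1n\log|f_n(z)|-\tfrac E2\,\mathrm{Re}\,z$$
are subharmonic on $|\mathrm{Re}\,z|<1$, and $u_n(0)\to0$.

On the imaginary axis, $|f_n|\le1$. On the right boundary, Cauchy–Schwarz and (S2) give
$$|f_n(1+it)|^2\le\mathrm{Tr}\,\omega_nY_t^{\otimes n}\le e^{nE+o(n)}.$$
So $u_n\le o(1)$ uniformly on $\mathbb S$.

We also have $u_n(z)\le\log\|G(z)\|_2-\frac E2\mathrm{Re}\,z$. By (C1), the right side and its normal derivative vanish on the imaginary axis. Hence $u_n(z)\le C(\mathrm{Re}\,z)^2$ near $0$.

Suppose that for some $\eta>0$ we had $u_n\le-\eta$ on a fixed disc around $ia$, for all large $n$. Seen from $z\in\mathbb S$ near $0$, a fixed boundary segment has harmonic measure at least $c\,\mathrm{Re}\,z$. So $u_n(z)\le-c\eta\,\mathrm{Re}\,z+o(1)$ there. The mean of $u_n$ on a small circle $|z|=\varrho$ is then at most
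$$-c\eta\varrho/\pi+C\varrho^2+o(1).$$
For small $\varrho$ this contradicts subharmonicity and $u_n(0)\to0$.

Thus, along a subsequence, there are $z_n\to ia$ with $u_n(z_n)\ge-o(1)$. Take $\mu_n=G(z_n)^\dagger G(z_n)/\|G(z_n)\|_2^2$. Then $\mu_n\to\rho_a$, and
$$F(\omega_n,\mu_n^{\otimes n})^{1/2}\ge|f_n(z_n)|\,\|G(z_n)\|_2^{-n}\ge e^{-o(n)}.\qquad∎$$

Let $\|\cdot\|_{[\theta]}$ interpolate between the trace norm at $0$ and $\|\cdot\|_*$ at $1$.

**Lemma S6.** *For each $a\in\mathbb R$, $\|\rho_a\|_{[\theta]}\le1+E\theta+O(\theta^{4/3})$ as $\theta\downarrow0$.*

*Proof.* Let $X$ be admissible for the dual pair $(\|\cdot\|_\infty,\|\cdot\|_\beta)$. Suppose first that $X(\theta)$ is Hermitian and $\|X(\theta)-1\|_\infty\le\kappa\le\frac12$. Hölder's inequality, the three-lines theorem and (S2) give
$$F(\omega_n,\mu_n^{\otimes n})\le\mathrm{Tr}[\omega_nX(\theta)^{\otimes n}]\,\big(\mathrm{Tr}\,\mu_nX(\theta)^{-1}\big)^n\le\|\omega_n\|_{\mathcal S}^\theta\,\big(\mathrm{Tr}\,\mu_nX(\theta)^{-1}\big)^n.$$
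By Lemma S5, $\mathrm{Tr}\,\rho_aX(\theta)^{-1}\ge e^{-E\theta}$. Since $x^{-1}\le2-x+2(x-1)^2$ for $x\ge\frac12$, we obtain
$$\mathrm{Tr}\,\rho_aX(\theta)\le1+E\theta+2\kappa^2.\tag{S5}$$

Now take an admissible $X$ with $\mathrm{Tr}\,\rho_aX(\theta)=\|\rho_a\|_{[\theta]}$. Averaging $X(z)$ with $X(\bar z)^\dagger$ makes $X(\theta)$ Hermitian. We modify $X$ so that (S5) applies.

Fix $K\geq1$ with $\|\cdot\|_\infty\le K\|\cdot\|_\beta$. Then $Z(z)=(2K)^{-z}X(z)$ is a strict contraction on $\mathbb S$. For $0<\eta<1$, define $\tilde Z$ by
$$(1-\tilde Z(z))^{-1}=(1-Z(z))^{-1}+\eta/z.$$
An operator $Z$ with $1-Z$ invertible is a contraction exactly when the Hermitian part of $(1-Z)^{-1}$ is at least $\frac12$. As $\mathrm{Re}(1/z)>0$, the function $\tilde Z$ is well defined and contractive.

The identity $\tilde Z-Z=\frac\eta z(1-Z)(1-\tilde Z)$ gives $\|\tilde Z_t-Z_t\|_\infty\le4\eta$. Hence
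$$\tilde X(z)=\Big(\frac{2K}{1+8K\eta}\Big)^{z}\tilde Z(z)$$
is admissible. At $z=\theta$ we have $\tilde Z\ge Z$ and $0\le1-\tilde Z\le\theta/\eta$. So
$$\tilde X(\theta)\ge(1+8K\eta)^{-\theta}X(\theta),\qquad\|\tilde X(\theta)-1\|_\infty=O(\theta/\eta).$$
Applying (S5) to $\tilde X$ with $\eta=\theta^{1/3}$ proves the claim. ∎

**Lemma S7.** *For almost all $(t,t')\in\mathbb R^2$, $\|V_{t'}V_t^\dagger\|_*\le1$.*

*Proof.* We show that $z\mapsto V(z)V(\bar z)^\dagger$ is admissible for $(\|\cdot\|_1,\|\cdot\|_*)$. The same argument applies to each translate $V(\cdot+ia)$. It gives $\|V_{a+s}V_{a-s}^\dagger\|_*\le1$ for every $a$ and almost all $s$, and Fubini's theorem then finishes the proof.

Let $\tau^\theta$ be admissible with $\tau^\theta(\theta)=\rho/\|\rho\|_{[\theta]}$, and put
$$P^\theta(z)=J(z)\,\tau^\theta(z)\,J(\bar z)^\dagger.$$
We claim that $\|P^\theta\|_1\le1$ on $\mathbb S$. On the left boundary this holds because $J$ is a co-isometry. On the right boundary, (S1) gives $\|J_tDJ_t^\dagger\|_2\le\|Y_t\|_\beta\le1$ for $D\in\mathcal D$. By (S1) and Cauchy–Schwarz, $\|J_{-t}^\dagger CJ_t\|_\beta\le1$ for every contraction $C$. Pairing with $\tau^\theta_t$ proves the claim.

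The function $m=1-\mathrm{Re}\,\mathrm{Tr}\,P^\theta$ is therefore harmonic and non-negative. By (C1), $\mathrm{Tr}\,G'V=E/2$, so
$$\|J(\theta)V(0)\|_2^2=1+E\theta+O(\theta^2).$$
With Lemma S6, this gives $\lambda:=m(\theta)/\theta\to0$ and $P^\theta(\theta)\to Q$ as $\theta\to0$.

The map $z\mapsto\tan(\pi z/2)$ takes $\mathbb S$ onto the right half-plane. By Harnack's inequality there, $m(x)/\tan(\pi x/2)$ is non-increasing on $(0,1)$. Harnack's inequality on discs then gives
$$m(z)\le C\lambda x\qquad\text{for }\theta\le x\le\tfrac12,\ |z-x|\le x/2.$$

Write a singular value decomposition $P^\theta=\sum_jp_j|a_j\rangle\langle b_j|$. Then $\sum_jp_j\|a_j-b_j\|^2\le2m$, and so $\|P^\theta-P^{\theta\dagger}\|_1\le2\sqrt{2m}$. The Schwarz integral formula bounds the derivative of an analytic function by its imaginary part. Applied to $\mathrm{Tr}\,HP^\theta$ for Hermitian $H$, it yields
$$\|(P^\theta)'(x)\|_1\le C\sqrt{\lambda/x}.$$
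Integrating gives $\|P^\theta(x)-P^\theta(\theta)\|_1\le C\sqrt\lambda$ for $\theta\le x\le\frac12$.

Let $\tau$ be a locally uniform limit of the $\tau^\theta$ along a sequence $\theta\to0$. It is admissible, and $J(z)\tau(z)J(\bar z)^\dagger=Q$ on $(0,\frac12]$, hence on $\mathbb S$.

On the left boundary, $\|\tau(it)\|_1\le1=\mathrm{Tr}\,Q$. This forces the left and right singular vectors of $\tau(it)$ into the ranges of the isometries $J(it)^\dagger$ and $J(-it)^\dagger$, respectively. Thus
$$\tau(it)=J(it)^\dagger Q\,J(-it)=V(it)V(-it)^\dagger$$
almost everywhere. Boundary uniqueness gives $\tau(z)=V(z)V(\bar z)^\dagger$. ∎

*Proof of Proposition S4.* Put
$$p_t(s)=\mathrm{Tr}\,G_tV_{t+s},\qquad k_t(s)=\mathrm{Tr}\,V_t^\dagger V_{t+s}.$$
By (C1), $V_t^\dagger Y_t=G_t$, so $p_t(s)=\mathrm{Tr}[Y_tV_{t+s}V_t^\dagger]$. Lemma S7 and flatness give $|p_t+\zeta(k_t-p_t)|\le1$ for $|\zeta|\le\zeta_0(t)$. Hence, for almost all $t$ and $s$,
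$$|k_t(s)-p_t(s)|\le\frac{1-|p_t(s)|}{\zeta_0(t)}.\tag{S6}$$

To control $p_t$, consider $q_s(z)=e^{isE/2}\,\mathrm{Tr}\,G(z)V(z+is)$. By (C1), (C2) and Cauchy–Schwarz, $|q_s|\le1$ on both boundary lines, and so on $\mathbb S$. By (C1), $q_s(\frac12)=1+O(s^2)$.

We now use Kolmogorov's square-root argument. Since $\mathrm{Re}(1-q_s)\ge0$, we have $|1-q_s|^{1/2}\le\sqrt2\,\mathrm{Re}\,(1-q_s)^{1/2}$. The Poisson formula at $\frac12$ therefore gives
$$\int_{\mathbb R}|p_t(s)-e^{-isE/2}|^{1/2}\,\frac{dt}{2\cosh\pi t}=O(|s|).$$
Divide by $|s|^{3/2}$ and integrate over $|s|<1$. By Fubini's theorem and (S6), we can fix a point $t$ with $\|V_t\|_2\le1$ for which
$$\int_{-1}^1\left|\frac{k_t(s)-e^{-isE/2}}{s}\right|^{1/2}\frac{ds}{|s|}<\infty.$$
The part of this integral over $|s|<\gamma$ tends to zero with $\gamma$. Substituting $s=\gamma y$, we find
$$\frac{k_t(\gamma y)-1}{\gamma}\longrightarrow-\frac{iEy}2\qquad\text{in measure on }[-1,1],\text{ as }\gamma\downarrow0.\tag{S7}$$

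On the half-disc $\{|w|<1,\ \mathrm{Re}\,w<0\}$, define
$$\Psi_\gamma(w)=\exp\frac{\mathrm{Tr}[V_t^\dagger\,V(1+it+\gamma w)]-1}{\gamma}.$$
Since $\|V\|_2\le1$, we have $|\Psi_\gamma|\le1$. The functions $\Psi_\gamma(w)-e^{-Ew/2}$ are uniformly bounded, and by (S7) they tend to zero in measure on the diameter. The Poisson bound for the logarithm of their modulus shows that they tend to zero in the interior.

At $w=-\frac12$ this gives $e^{E/4}\le1$, which contradicts $E>0$. ∎

## IV. Flatness when one party holds a qubit

**Lemma S8.** *Let $Y\ge0$ act on $\mathbb C^2\otimes\mathbb C^d$, with $h(Y)\le1$. Suppose that no non-zero linear map $L:\mathbb C^2\to\mathbb C^d$ satisfies $Y(x\otimes Lx)=0$ for all $x$. Then $Y$ is flat.*

*Proof.* Put $W=1-Y$, which has non-negative expectation on product vectors. Constants below may depend on $Y$.

**Step 1: off-diagonal blocks are strict contractions.** Let $c$ be the maximum of $|\langle x\otimes y|Y|x'\otimes y'\rangle|$ over unit vectors with $x\perp x'$. Cauchy–Schwarz gives $c\le1$.

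Suppose that $c=1$. In a suitable basis of $\mathbb C^2$ there are then unit vectors $y_0,y_1,\Omega$ with
$$Y^{1/2}(|0\rangle\otimes y_0)=Y^{1/2}(|1\rangle\otimes y_1)=\Omega.$$
The vector $Y^{1/2}\Omega$ has overlap at most one with every unit product vector. It must therefore equal $|0\rangle\otimes y_0+|1\rangle\otimes y_1$, with $y_0\perp y_1$.

For each unit $x$, the product vector $x\otimes(\bar x_0y_0+\bar x_1y_1)$ has overlap one with it, and so is mapped to $\Omega$ by $Y^{1/2}$. Polarisation gives $Y^{1/2}(|a\rangle\otimes y_b)=\delta_{ab}\Omega$. Then $Lx=x_1y_0-x_0y_1$ violates the hypothesis. Hence $c<1$.

**Step 2: a bound with a remainder.** For $D\in\mathcal D$ put $\nu(D)=\mathrm{Tr}\,DWD\ge0$. In an eigenbasis of $D_A$, the diagonal blocks of $Y$ are at most $1$, and the off-diagonal block is $cC$ for a contraction $C$. Thus
$$Y\le(1-c)\,1+c\,T,\qquad T=\begin{pmatrix}1&C\\C^\dagger&1\end{pmatrix}.$$
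The operator $T$ is separable [18]: write $C$ as an average of unitaries and diagonalise each one. Also $\mathrm{Tr}\,DTD=1$, so $DTD$ is a separable state. It follows that
$$\mathrm{Tr}[DYDY]\le1-(1-c)\,\nu(D).\tag{S8}$$

For $D,D'\in\mathcal D$ put $\epsilon=1-\mathrm{Tr}[DYD'Y]$. Then
$$2\epsilon=\big(1-\mathrm{Tr}[DYDY]\big)+\big(1-\mathrm{Tr}[D'YD'Y]\big)+\|Y^{1/2}(D-D')Y^{1/2}\|_2^2.\tag{S9}$$
So $\epsilon\ge0$, and $\nu(D),\nu(D')=O(\epsilon)$.

**Step 3: cross terms.** Let $\Delta=\|D_A-D'_A\|_2+\|D_B-D'_B\|_2$. We claim that
$$\|DWD'\|_\infty=O\big(\nu(D)+\Delta^2\big).\tag{S10}$$
By polarisation, it suffices to bound the expectation of $DWD'$ on unit product vectors $\xi\otimes\chi$. Write
$$x=D_A\xi,\quad y=D_B\chi,\quad x+a=D'_A\xi,\quad y+b=D'_B\chi.$$
The expectation is $\langle x\otimes y|W|(x+a)\otimes(y+b)\rangle$, which we expand into four terms.

The term $\langle x\otimes y|W|x\otimes y\rangle$ lies in $[0,\nu(D)]$, as one sees by completing $\xi\otimes\chi$ to a product basis. With one tensor factor fixed, $W$ is a positive form in the other. Cauchy–Schwarz therefore bounds each term linear in $a$ or $b$ by $\sqrt{\nu(D)}\,\Delta$. The last term is $O(\Delta^2)$. This proves (S10).

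**Step 4: if $\epsilon=0$ then $D=D'$.** By (S8)–(S10), $DWD=D'WD'=0$. So $Y^{1/2}$ is isometric on the supports of $D$ and of $D'$. By (S9), it maps them onto the same subspace.

Take a unit vector $v=x\otimes y\in\mathrm{supp}\,D$. There is a unit vector $w\in\mathrm{supp}\,D'$ with $Y^{1/2}w=Y^{1/2}v$, and so $\langle w|Y|v\rangle=1$. Since $\langle v|W|v\rangle=0$, Cauchy–Schwarz in each factor gives $Wv\in x^\perp\otimes y^\perp$. Step 1 gives $\|Wv\|\le c$. Thus $Yv=v-Wv$ is a Schmidt decomposition whose largest coefficient is $1$ and is simple. There are two cases.

- If $D'_A$ has rank one, then $w$ is a product vector with $\langle w|Yv\rangle=1$. Hence $w=v$.
- If $D'_A$ has rank two, then $\langle x'\otimes u|W|x'\otimes y'\rangle=0$ for all $x'$, all $u$ and all $y'\in\mathrm{supp}\,D'_B$. Polarising in $x'$ shows that $W$ vanishes on $\mathrm{supp}\,D'$. Then $\langle w|v\rangle=\langle w|Y|v\rangle=1$, and again $w=v$.

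So $\mathrm{supp}\,D\subseteq\mathrm{supp}\,D'$, and by symmetry the supports agree. As $Y^{1/2}$ is injective there, (S9) gives $D=D'$.

**Step 5: $\Delta^2=O(\epsilon)$.** Consider the real bilinear form
$$B_D(N_A,N_B)=\mathrm{Tr}[YDY(N_A\otimes N_B)]$$
on Hermitian matrices with the Hilbert–Schmidt norm. Its norm is at most one, by Step 2 and the inequality $N_A\otimes N_B\le|N_A|\otimes|N_B|$.

Suppose that it takes the value one at unit $N_A,N_B$. Step 4 gives $|N_A|\otimes|N_B|=D$. Since $Y$ then compresses to the identity on $\mathrm{supp}\,D$, we get $\mathrm{Tr}[D(N_A\otimes N_B)]=1$, that is, $N_A\otimes N_B=D$. So $1$ is never a repeated singular value of $B_D$. By compactness of $\mathcal D$, the second singular value is at most some $c'<1$ for all $D$.

Let $\ell$ be the modulus of the product of the overlaps of unit $N_A,N_B$ with a leading singular pair of $B_D$. Then $B_D(N_A,N_B)\le\ell+c'(1-\ell)$. By (S9), both $(D_A,D_B)$ and $(D'_A,D'_B)$ have value at least $1-2\epsilon$. Both therefore lie within $O(\sqrt\epsilon)$ of the leading pair, up to signs. Positive matrices have non-negative inner products, so $\Delta=O(\sqrt\epsilon)$.

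**Conclusion.** Steps 2, 3 and 5 give $\|DWD'\|_\infty=O(\epsilon)$, uniformly in $D$ and $D'$. For $X=Y+\zeta W$ with $|\zeta|\le1$, it follows that
$$\mathrm{Tr}[DXD'X^\dagger]=1-\epsilon+2\,\mathrm{Re}\big(\zeta\,\mathrm{Tr}[DWD'Y]\big)+|\zeta|^2\,\mathrm{Tr}[DWD'W]\le1-\epsilon+O(|\zeta|\epsilon).$$
For small $|\zeta|$ this is at most one, and (S1) proves flatness. ∎

## V. Main results

*Proof of Theorem 1.* It suffices to prove (1). Indeed, the bound $\|\Lambda(\Phi_M)\|_{\mathcal S}\le2M-1$ then gives $E_c\ge E_d+\delta$.

(a) We may assume that $\rho_B$ is invertible. To see this, apply to each copy a local channel that maps Bob's space onto $\mathrm{supp}\,\rho_B$ and acts as the identity there. This does not increase $\|\omega_n\|_{\mathcal S}$ and does not decrease the fidelity. Restricting the space does not change $E_d$.

Take the curve of Lemma S3. Let $\mathcal L(z)$ be the linear map that sends $L:\mathbb C^2\to\mathbb C^d$ to the quadratic map $x\mapsto G(z)(x\otimes Lx)$.

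We first show that $\mathcal L(0)$ is injective. Since $\ker G(0)=\ker\rho$, a non-zero $L$ in its kernel satisfies $\rho\,(x\otimes Lx)=0$ for all $x$.

- If $L$ has rank one, with range spanned by $y$, then $\rho$ vanishes on $\mathbb C^2\otimes y$. This contradicts the invertibility of $\rho_B$.
- If $L$ has rank two, then $(1\otimes L)^\dagger\rho\,(1\otimes L)$ is non-zero and vanishes on the symmetric subspace. It is then a multiple of the singlet, which is excluded.

Some maximal minor of $\mathcal L(z)$ is therefore a bounded analytic function that does not vanish identically. Its boundary values are non-zero almost everywhere, so $\mathcal L(1+it)$ is injective for almost all $t$.

Since $\ker Y_t=\ker G_t$, Lemma S8 shows that $Y_t$ is flat for almost all $t$. Proposition S4 and the bound $E\ge E_d(\rho)$ give (1).

(b) Write $\rho=f\Phi_d+(1-f)\frac{1-\Phi_d}{d^2-1}$ with $1/d<f<1$. Let $\sigma$ be the separable isotropic state with $f=1/d$. Then
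$$Y=\rho\sigma^{-1}=b\,1+(1-b)\,d\,\Phi_d,\qquad b=\frac{d(1-f)}{d-1}\in(0,1).$$
With $\mathbb F$ the swap and $b'=b+\zeta(1-b)$, we have
$$(Y+\zeta(1-Y))^\Gamma=b'\,1+(1-b')\,\mathbb F.$$
This operator is normal, with eigenvalues $1$ and $2b'-1$. It has norm one for small $\zeta$, so $Y$ is flat and $h(Y)\le1$.

The function $V(z)=\rho^{1/2}Y^{-z/2}$ is an extremal curve with $Y_t=Y$ and $V_tV_t^\dagger=\sigma$. Its rate is $D(\rho\|\sigma)>0$, which is at least $E_d(\rho)$ by the relative entropy bound [1, 3]. Proposition S4 applies. ∎

*Proof of Corollary 2.* Suppose that a singlet can be filtered from $\rho$ using $L$. Then $L$ is injective, and $\ker\rho$ contains the image of the three-dimensional symmetric subspace under $1\otimes L$. So $\rho$ has rank at most $2d-3$. It is also not PPT, since local filters preserve that property. Theorem 1 now gives (ii).

For $d=2$, (ii) covers every mixed entangled state. Separable and pure states are reversible already under LOCC [2], and hence under non-entangling operations. This gives (i).

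For (iii), take a singlet if $d=2$. If $d>2$, mix a singlet on two of Bob's levels with the maximally mixed state on $\mathbb C^2\otimes\mathbb C^{d-2}$, using his other levels. This state has rank $2d-3$. It is reversible because Bob can read off which component is present. ∎

*Proof of Theorem 3.* Let $E=\log\frac53-q\log5$. Since the yield never exceeds the cost [1], it suffices to achieve the rate $E$ in both directions.

*Distillation.* The operator $Y=1-\frac23\mathbb F$ equals $\frac53$ on the antisymmetric subspace and $\frac13$ on the symmetric one. Its partial transpose $1-2\Phi_3$ has norm one, so $\mathrm{Tr}\,Y^{\otimes n}\sigma\le1$ for every PPT state $\sigma$.

Let $T$ project onto the subspace where at most $qn+n^{2/3}$ pairs are symmetric. Then $T\le e^{-nE+o(n)}Y^{\otimes n}$, and $T$ accepts $n$ copies of the Werner state with probability tending to one. Output $\Phi_M$ on acceptance and $(1-\Phi_M)/(M^2-1)$ otherwise. For a suitable $M=e^{nE-o(n)}$, every PPT input gives an isotropic output whose overlap with $\Phi_M$ is at most $1/M$. The map is therefore PPT-preserving.

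*Dilution.* Put $r=5q/(1-q)\le\frac25$. For $|w|=r$, let $b_w=\alpha+w\varsigma$. Then
$$b_w^\Gamma=\frac{w-1}3\,\Phi_3+\frac{2+w}{12}\,(1-\Phi_3).$$
Let $S_w=|b_w^\Gamma|^\Gamma$. It is positive on the symmetric subspace. Its eigenvalue on the antisymmetric subspace is $(|2+w|-|1-w|)/9\ge0$. Moreover,
$$\mathrm{Tr}\,S_w=\frac{|1-w|+2|2+w|}3\le\frac{5+r}3.$$
Indeed, on the circle $|w|=r$ the middle expression increases with $\mathrm{Re}\,w$, because $4|1-w|\ge4(1-r)\ge2+r\ge|2+w|$.

Let $\rho_{n,k}$ be the uniform mixture of all orderings of $\varsigma^{\otimes k}\otimes\alpha^{\otimes(n-k)}$. With $w=re^{i\varphi}$, Cauchy's formula gives the first of the following identities, and the second defines $S_{n,k}$:
$$\rho_{n,k}=\frac1{\binom nk r^k}\int_0^{2\pi}e^{-ik\varphi}\,b_w^{\otimes n}\,\frac{d\varphi}{2\pi},\qquad S_{n,k}=\frac1{\binom nk r^k}\int_0^{2\pi}S_w^{\otimes n}\,\frac{d\varphi}{2\pi}.$$
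All the partial transposes commute, so $S_{n,k}^\Gamma\ge\pm\rho_{n,k}^\Gamma$. Hence $S_{n,k}$ and $S_{n,k}+\rho_{n,k}$ are positive and PPT. For $|k-qn|\le n^{2/3}$, Stirling's formula gives
$$\mathrm{Tr}\,S_{n,k}\le\binom nk^{-1}r^{-k}\Big(\frac{5+r}3\Big)^n=e^{nE+o(n)}.$$

Average $\rho_{n,k}$ and $S_{n,k}$ over these $k$, with the conditioned binomial weights, to obtain $\omega_n$ and $S$. The trace distance between $\omega_n$ and $n$ copies of the Werner state tends to zero.

Take $M=\lceil1+\mathrm{Tr}\,S\rceil\le e^{nE+o(n)}$. The channel
$$X\longmapsto\mathrm{Tr}[\Phi_MX]\,\omega_n+\mathrm{Tr}[(1-\Phi_M)X]\,\frac S{\mathrm{Tr}\,S}$$
sends $\Phi_M$ to $\omega_n$. A PPT state has overlap at most $1/M$ with $\Phi_M$, so its image is a non-negative combination of $\omega_n+S$ and $S$. The channel is therefore PPT-preserving, and the cost is at most $E$. ∎
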